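# Boosting for Reinforcement Learning in Structured MDPs without Policy Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting turns a learner that slightly beats random play into a learner of good policies. Do and Sorrell [1] showed that it can also explore, given bounded pushforward coverability and a realizable class of weight functions. Their algorithm uses order $\varepsilon^{-17}$ episodes, and their error bound contains a policy completeness term magnified by $1/\varepsilon$. We remove that term: our algorithm comes within $\varepsilon$ of the best policy in the weak learner's reference class, whatever that class is. When the weak learner has finite range, the number of episodes scales as $\varepsilon^{-2}$. It is linear in the coverability, in the number of actions and in the log-cardinality of the function classes. A lower bound shows that these four dependences are jointly optimal up to logarithmic factors.

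## 1 Introduction

An agent in a large Markov decision process (MDP) must generalize across states and must also discover the states that matter. Supervised learning offers many heuristics for the first task. Boosting for reinforcement learning asks what can be guaranteed when such a heuristic is only a little better than guessing.

Brukhim et al. [2] answered this question under two conditions. The first is bounded mismatch between the occupancy of an optimal policy and the occupancies met during learning. The second is *policy completeness*: the reference class $\Pi$ must approximate the greedy improvement of every ensemble built from it. Do and Sorrell [1] replaced the first condition by pushforward coverability, using the weight functions of Amortila et al. [3]. The second condition remains. A completeness error $\mathcal E$ limits their bound to order $\sqrt{\mathcal E}$, even when $\Pi$ contains an optimal policy.

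Without further structure, completeness is hard to avoid. Lower bounds for proper deterministic learners are superpolynomial in the horizon, even with exploratory resets and pushforward coverage [4, 5]. We show that the weight class already assumed in [1] supplies enough structure.

### 1.1 Our Results

Let $H=1/(1-\gamma)$. Let $A$ be the number of actions, $C$ a bound on the pushforward coverability, $\alpha$ the weak learner's edge, $|\mathcal W|$ its complexity, and $\overline{\mathcal W}$ the weight class. The table omits logarithmic factors.

| Result | Guarantee | Episodes |
|---|---|---|
| [1, Theorem 3.5] | within $\frac{CH^6}{\varepsilon}\mathcal E+\varepsilon$ of $V^*$ | $\frac{C^7A^4H^{53}\log\lvert\mathcal W\rvert}{\alpha^4\varepsilon^{17}}+\frac{C^2AH^{13}\log\lvert\overline{\mathcal W}\rvert}{\varepsilon^4}$ |
| Theorem 3.3, any weak learner, maximization oracle | within $\varepsilon$ of the best policy in $\Pi$ | $\frac{CA^3H^{11}\log\lvert\mathcal W\rvert}{\alpha^4\varepsilon^5}+\frac{C(A+H)H^7\log\lvert\overline{\mathcal W}\rvert}{\varepsilon^3}$ |
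| Theorem 3.3, finite range, with a sampling oracle | the same | $\frac{CAH^5\log\lvert\mathcal W\rvert}{\alpha^2\varepsilon^2}+\frac{C(A+H)H^4\log\lvert\overline{\mathcal W}\rvert}{\varepsilon^2}$ |
| Theorem 3.5 | lower bound | $\frac{CA\min\{A,H\}H^2\log\lvert\overline{\mathcal W}\rvert}{\varepsilon^2}$ |

We need one realizable weight function, where [1] needs one for each policy. If completeness does hold, our guarantee implies a gap to $V^*$ of at most $H^2\mathcal E+\varepsilon$ (Corollary 3.4). We do not determine the optimal dependence on $H$ or $\alpha$.

### 1.2 Paper organization

Section 2 fixes the model. Section 3 presents the policy cover, the boosting theorem and the lower bound, and Section 4 lists open questions. Appendices A and B contain notation and related work. Appendix C develops the estimator used throughout. Appendices D–F contain the proofs, and Appendix G states the standard facts they use.

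## 2 Preliminaries

**Markov Decision Process.** The MDP $(\mathcal X,\mathcal A,P,r,\gamma,d_0)$ has countably many states, $A\ge2$ actions and rewards in $[0,1]$. We write $z=(x,a)$ for a state-action pair and $u$ for the uniform distribution on actions. The discounted value functions are $V^\pi$ and $Q^\pi$. Without an argument, $V^\pi$ is the value from $d_0$, and $V^*$ is its maximum. The normalized discounted occupancy from a start distribution $\mu$ is $d^\pi_\mu$, and $d^\pi=d^\pi_{d_0}$.

The pushforward coverability [6] is

$$C_{\mathsf{push}}=\inf_{\mu\in\Delta(\mathcal X)}\sup_{z,x}\frac{P(x\mid z)}{\mu(x)}=\sum_x\overline P(x),\qquad\text{where }\overline P(x)=\sup_zP(x\mid z).$$

The algorithm is given a bound $C\ge C_{\mathsf{push}}$.

**Modes of Accessing the MDP.** Each episode starts from $d_0$ and lasts until the learner ends it. Rewards are seen only at the pairs played. There are no other resets.

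### 2.1 Boosting Framework

We state the definition of [1, 2] for gains rather than losses.

**Definition 2.1 (Weak learner).** Let $\alpha\in(0,1]$. A weak learner for $\Pi$ receives $m_{\mathsf w}(\varepsilon_{\mathsf w},\delta)=O(\varepsilon_{\mathsf w}^{-2}\log|\mathcal W|\log(2/\delta))$ independent examples from any distribution of pairs $(x,c)\in\mathcal X\times[0,1]^A$. With probability at least $1-\delta$, it returns a policy $h$ with

$$\mathbb E\langle c,h(x)\rangle\ge\alpha\sup_{\pi\in\Pi}\mathbb E\langle c,\pi(x)\rangle+(1-\alpha)\mathbb E\langle c,u\rangle-\varepsilon_{\mathsf w}.$$

The learner has *finite range* if its outputs always lie in a finite set $\mathcal W$. Otherwise $|\mathcal W|$ is just a complexity parameter. In both cases we take $|\mathcal W|\ge2$.

Let $\Gamma$ be the Euclidean projection onto $\Delta(\mathcal A)$, applied state by state. A *policy tree* is a mixture of projected linear combinations of base policies.

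**Definition 2.2 (Policy completeness [2]).** With the supremum over all policy trees,

$$\mathcal E_\mu=\sup_\pi\inf_{\pi'\in\Pi}\mathbb E_{x\sim d^\pi_\mu}\Big[\max_aQ^\pi(x,a)-\langle Q^\pi(x,\cdot),\pi'(x)\rangle\Big].$$

**Definition 2.3 (Switching policies).** At each time $t$, a policy in $\Pi^+$ selects a member of $\Pi$ and applies it to $x_t$. The selection may be random and may depend on $z_0,\dots,z_{t-1}$.

The class $\Pi^+$ contains $\Pi$, its convex hull, and every nonstationary sequence from that hull.

## 3 Main results

**Motivating example.** Let $\gamma=1/2$ and let $d_0$ be uniform on $\{x_1,x_2\}$. At $x_1$, action 1 pays nothing and leads to $x_2$, while action 2 pays $1/4$ and leads to a sink with no reward. At $x_2$, action 1 pays $1$, action 2 pays nothing, and both lead to the sink.

Let $\Pi$ consist of the two constant policies. "Always 1" is optimal. However, the greedy improvement of "always 2" plays different actions at $x_1$ and $x_2$. Hence $\mathcal E_\mu\ge1/32$ for every occupancy $\mu$, and the bound of [1] is vacuous.

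Completeness is needed when a single member of $\Pi$ must serve all the state distributions that a comparator might induce. We instead boost separately for each distribution $P(\cdot\mid z)$, reweighting one shared dataset. The following assumption makes this possible.

**Assumption 3.1 (One realizable weight function).** We are given a finite class $\overline{\mathcal W}$ of at least two nonnegative functions. For some $w^\star\in\overline{\mathcal W}$ and some unknown $g:\mathcal X\to\mathbb R_+$,

$$P(x\mid z)=w^\star(x\mid z)\,g(x)\qquad\text{for all }z,x.$$

Assumption 3.4 of [1] asks that the real-valued class $\overline{\mathcal W}$ contain $P/d^\pi$ for every $\pi\in\Pi$. It implies ours, with $g=d^\pi$ for any one $\pi$.

**Parameters.** For a small universal constant $c_0\le1/32$, set

$$\theta=\frac{c_0\varepsilon}{H^2},\quad \ell=\lceil\log_2(1/\theta)\rceil,\quad \eta=\frac1{4H},\quad\gamma_0=(1+2\eta)\gamma,\quad J=\big\lceil(1+A/H)\log|\overline{\mathcal W}|\big\rceil .$$

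Let $m$ and $K$ be the least positive integers with

$$C\log(1+m)\le\theta m,\qquad H\big(\log(KA)+\ell^2\big)\le\theta K.$$

Then $\ell\ge5$, $1-\gamma_0\ge1/(2H)$ and $1/m=O(\theta)$. The notation $\widetilde O$ hides polylogarithmic factors in $C,A,H,1/\alpha,1/\varepsilon,1/\delta$.

### 3.1 Policy cover

Let $\Lambda$ be a finite measure on state-action pairs. A *$\Lambda$-pool* consists of *anchors* $Z=(z_i)$, forming a Poisson process of intensity $\Lambda$, and conditionally independent *successors* $x_i\sim P(\cdot\mid z_i)$. With the convention $0/0=0$, define

$$q_w(i\mid x)=\frac{w(x\mid z_i)}{\sum_jw(x\mid z_j)},\qquad \mathrm{Lik}(w)=\prod_iq_w(i\mid x_i),\qquad S_Z(x)=\sum_jP(x\mid z_j).$$

For a query pair $z$, define

$$\kappa^w_Z(z,x)=\frac{w(x\mid z)}{w(x\mid z)+\sum_jw(x\mid z_j)},\qquad \omega_i(z)=\kappa_Z^w(z,x_i)\min\Big\{1,\frac{\ell}{\sum_j\kappa^w_Z(z,x_j)}\Big\}.\tag{1}$$

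The successors, weighted by $\omega_i(z)$, estimate $P(\cdot\mid z)$. The unknown factor $g$ cancels from the ratios.

Given policies $\pi_1,\dots,\pi_k$, let $d_i$ be the normalized state-action occupancy of $\pi_i$ at discount $\gamma_0$. Let $\mathsf T$ be the kernel sending $z$ to $P(\cdot\mid z)\otimes u$. Our cover is

$$\Lambda_k=\sum_{j\ge0}2^{-j}\Big(m\,d_0\otimes u+\frac mK\sum_{i=1}^kd_i\Big)\mathsf T^j.\tag{2}$$

Its mass is known and at most $4m$. One episode yields one anchor and its successor: roll in, then take a geometric number of uniform steps.

**Algorithm 1: Cover**

1. Set $\pi_1=u$. For $k=1,\dots,K$, perform lines 2–4.
2. Draw $J$ fresh $\Lambda_k$-pools and mark one uniformly at random. Sample $w_k$ with probability proportional to $\prod\sqrt{\mathrm{Lik}(w)}$. The product runs over all pools drawn in this line before the marked one, including those from earlier iterations.
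3. Draw another $\Lambda_k$-pool, with anchors $Z$. Continue each episode from $x_i$ under $\pi_k$, stopping with probability $1-\gamma_0$ before each step. Let $Y_i$ be the product of $1-\kappa^{w_k}_Z(z,x')$ over the transitions $(z,x')$ of this continuation.
4. Using $w_k$ in (1), set $\widehat G_k(z)=1-\sum_i\omega_i(z)Y_i$ and
$$\pi_{k+1}(a\mid x)=\Big(1-\frac1K\Big)\frac{\pi_k(a\mid x)e^{\eta\widehat G_k(x,a)}}{\sum_{a'}\pi_k(a'\mid x)e^{\eta\widehat G_k(x,a')}}+\frac1{KA}.$$
5. Return $\Lambda_K$.

To measure coverage, let $M_k(x)$ be the smallest median of $S_Z(x)$ for a $\Lambda_k$-pool. Imagine flagging a transition $(z,x)$ with probability

$$b_k(z,x)=\frac{P(x\mid z)}{P(x\mid z)+M_k(x)},\qquad\text{and let }\ \bar b_k(z)=\sum_xP(x\mid z)b_k(z,x).$$

Along a trajectory, let $s_{k,t}=\prod_{t'<t}(1-b_k(z_{t'},x_{t'+1}))$. The discounted probability that a policy $\pi$ is ever flagged is

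$$p_k^\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^ts_{k,t}\bar b_k(z_t).$$

**Theorem 3.2.** *Under Assumption 3.1, every fixed policy $\pi$, even a history-dependent one, satisfies $\mathbb E\,p^\pi_K=O(H\theta)$.*

**Sample Complexity:** *Algorithm 1 uses $\widetilde O(C(A+H)\log|\overline{\mathcal W}|/\theta^2)$ episodes in expectation.*

### 3.2 Boosting without completeness

Set

$$H_0=\lceil H\ell\rceil,\qquad N=\Big\lceil\frac{\ell^2A}{\alpha^2\theta^2}\Big\rceil,\qquad\varepsilon_{\mathsf w}=\frac{\alpha\theta}{\ell(A+1)},\qquad n=\Big\lceil\frac{CA+\log|\overline{\mathcal W}|}{\theta^2}\Big\rceil.$$

Let $\lambda=\lceil A\log|\mathcal W|/(\alpha^2\theta)\rceil$ if the weak learner has finite range, and $\lambda=Nm_{\mathsf w}(\varepsilon_{\mathsf w},\varepsilon_{\mathsf w})$ otherwise.

For time zero we use a dummy pair $z_{-1}=\bot$ with $P(\cdot\mid\bot)=d_0$. A pool for time zero consists of $m$ independent draws $x_i\sim d_0$, with $\omega_i(\bot)=1/m$.

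**Algorithm 2: Boost$(z,\mathcal D)$**

The dataset $\mathcal D$ holds $\lambda$ pools. Each successor $x_i$ carries a gain vector $c_i\in[0,A]^A$.

1. Set $\beta^1\equiv0$. For $j=1,\dots,N$, perform lines 2–4.
2. Generate $m_{\mathsf w}(\varepsilon_{\mathsf w},\varepsilon_{\mathsf w})$ examples. For each example choose a pool: a uniformly random one in the finite-range case, and otherwise one not yet used in this call. With probability $\omega_i(z)/\ell$, the example is $\big(x_i,(c_i+\beta^j(x_i))/(A+1)\big)$. With the remaining probability it is a fixed state with zero gain.
3. Run the weak learner to obtain $h^j$. Set $y^j=u+(h^j-u)/\alpha$.
4. Let $\beta^{j+1}(x)$ be $\beta^j(x)-\alpha\sqrt{A/N}\,y^j(x)$, clipped to $[0,1]^A$.
5. Return $\Gamma[\hat y]$, where $\hat y=\frac1N\sum_jy^j$.

**Algorithm 3: Boosting without completeness**

1. Run Algorithm 1 and set $\Lambda=\ell\Lambda_K$.
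2. Let $\hat w$ maximize $\prod\mathrm{Lik}(w)$ over $\lceil\ell^2A\log|\overline{\mathcal W}|/\theta\rceil$ fresh $\Lambda$-pools. Use $\hat w$ in (1) from now on.
3. For $t=H_0-1,\dots,0$, define step $t$ of a policy $\hat\pi$ as follows.
   - Draw $\lambda$ fresh $\Lambda$-pools, or time-zero pools if $t=0$.
   - Treat each $x_i$ as the state at time $t$. Play $a_i\sim u$ and follow $\hat\pi$ through time $H_0-1$.
   - Let $R_i$ be $1-\gamma$ times the discounted return from $x_i$, and set $c_i=AR_ie_{a_i}$. Call the resulting dataset $\mathcal D_t$.
   - At time $t$, the policy $\hat\pi$ runs Boost$(z_{t-1},\mathcal D_t)$ with fresh randomness and applies the result to $x_t$.
4. Run $n$ episodes of $\hat\pi$. Let $\sigma_{t,i}$ be the output of Boost at time $t$ of episode $i$.
5. For $1\le t<H_0$, take the $n$ observed pairs $z_{t-1}$ as anchors and the observed states $x_t$ as successors. Let $\hat w_t$ maximize $\mathrm{Lik}$, and set
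$$\bar\pi_t(x)=\sum_{i=1}^nq_{\hat w_t}(i\mid x)\,\sigma_{t,i}(x).$$
Set $\bar\pi_0=\frac1n\sum_i\sigma_{0,i}$. Play $u$ when $t\ge H_0$ or when all mixture weights vanish. Return $\bar\pi$.

The output is a nonstationary Markov policy. Each of its steps is a policy tree with state-dependent mixture weights, and executing it requires no oracle calls.

**Theorem 3.3.** *Let $\varepsilon,\delta\in(0,1)$, and suppose Assumption 3.1 holds. Run Algorithm 3 $O(\log(2/\delta))$ times and select the best output by rollouts. With probability at least $1-\delta$, the selected policy satisfies*

$$V^{\bar\pi}\ge\sup_{\pi\in\Pi^+}V^\pi-\varepsilon.$$

**Sample Complexity:** *If the weak learner has finite range, the number of episodes is*

$$\widetilde O\left(\frac{CAH^5\log|\mathcal W|}{\alpha^2\varepsilon^2}+\frac{C(A+H)H^4\log|\overline{\mathcal W}|}{\varepsilon^2}\right).$$

*For an arbitrary weak learner, the first term becomes $CA^3H^{11}\log|\mathcal W|/(\alpha^4\varepsilon^5)$. The sampling step in line 2 of Algorithm 1 can be replaced by likelihood maximization, which multiplies the second term by $H^3/\varepsilon$.*

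- *Statistical efficiency.* Every version lowers the powers of $C$, $H$ and $1/\varepsilon$ in both terms of [1, Theorem 3.5], and raises no other power.
- *Computational efficiency.* The running time is polynomial given the weak learner and oracles for the likelihood over $\overline{\mathcal W}$. The $\varepsilon^{-2}$ rate uses both a sampling oracle and a maximization oracle. Our likelihood is a different contrastive objective from the one in [1].

**Corollary 3.4.** *Let $d^*$ be the state occupancy of an optimal policy. On the event of Theorem 3.3, every distribution $\mu$ and every $B\ge1$ satisfy*

$$V^*-V^{\bar\pi}\le H^2\Big(B\,\mathcal E_\mu+d^*\{x:d^*(x)>B\mu(x)\}\Big)+\varepsilon.$$

The theorem in [1] leaves the start distribution in $\mathcal E$ implicit, and its proof uses the covers that the algorithm builds. The corollary applies to any such cover. If $\mathcal E$ bounds $\mathcal E_\mu$ for all occupancies $\mu$, then taking $\mu=d^*$ and $B=1$ gives $H^2\mathcal E+\varepsilon$.

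**Proof sketch.** The weight missing from a pool estimates the probability of leaving the covered region. The second moment of this estimate is at most twice its mean. Exponential weights can therefore use a step size independent of $\varepsilon$, and the cover needs about $1/\varepsilon$ iterations of about $1/\varepsilon$ episodes each.

A fitted weight function may be arbitrary on uncovered states. Coverage only grows with $k$, so a regret bound over final intervals lets us disregard each state until it is covered.

Given the cover, Boost competes with $\Pi$ under $P(\cdot\mid z)$ separately for each $z$. A comparator in $\Pi^+$ also applies a member of $\Pi$ to that distribution. The performance difference argument then needs no greedy policy and no completeness.

### 3.3 Lower bound

**Theorem 3.5.** *Let $D$ be an integer with $11\le D\le H$, and let $C=2^{D+2}$. Let $N_0\ge(100AC)^8$ be an integer, and let $\varepsilon\le H/384$. There are classes $\Pi,\overline{\mathcal W}$ of log-cardinality $O(\log N_0)$ and a family of MDPs with a common known reward function such that:*

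- *each MDP has $C_{\mathsf{push}}\le C$, has an optimal policy in $\Pi$, and satisfies Assumption 3.4 of [1];*
- *any algorithm that returns an $\varepsilon$-optimal policy with probability at least $2/3$ in each MDP needs a budget of*
$$\Omega\big(CA\min\{A,H\}H^2\log N_0/\varepsilon^2\big)\ \text{ episodes.}$$

Empirical maximization over $\Pi$ is a finite-range weak learner with $\alpha=1$, and it needs no access to the MDP. The lower bound therefore applies in the setting of Theorem 3.3.

## 4 Conclusions

The weight functions that let boosting explore also let it dispense with policy completeness. For fixed $H$ and $\alpha$, the resulting episode count is optimal up to logarithmic factors.

Three questions remain. The best exponent of $H$ in a bound linear in $CA$ lies between 3 and 5. The joint dependence on $A$ and $\alpha$ is unknown. We also do not know whether a maximization oracle alone can give the $\varepsilon^{-2}$ rate.

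## A Notation: List of Symbols

| Symbol | Meaning |
|---|---|
| $\theta$ | accuracy per step |
| $\Lambda_k$, $M_k$ | cover, and median pool mass at a state |
| $\kappa^w_Z$, $\omega_i$ | pool weights before and after clipping |
| $b_k$, $s_{k,t}$, $p_k^\pi$ | flag probability, survival probability, coverage error |
| $D(w,Z)$, $\Delta_\Lambda(w)$ | misfit of $w$ on given anchors, and its truncated mean |
| $\xi_Z(z)$, $\zeta(x)$ | weight error at a query, and its envelope at a state |

## B Related work

The closest results are [1] and its predecessors [2, 3]. Sharper rates for supervised agnostic boosting appear in [8, 9]. Contrastive estimation drives exploration in low-rank MDPs in [10, 11]. Policy learning without a weight class is studied in [4, 5, 7]. The positive result of [4] uses both exploratory resets and a local simulator in block MDPs. That work also shows that small sampled models exist under pushforward coverability.

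We borrow several tools.

- The weights (1) regularize the balance heuristic [12], which [13] uses for dynamic programming.
- The likelihood is the contrastive objective of [14]. We analyze it with the square-root likelihood argument, as in [15].
- Algorithm 1 combines state-wise exponential weights [16] with fixed share [17]. Absorbing a factor $1+O(1/H)$ at each step follows [18].
- The coverage potential follows [19, 3]. Truncating the comparator follows [20, 3, 1].
- The backward pass is policy search by dynamic programming [21].
- Algorithm 2 adapts the boosting game of [22] and the penalized extension of [23].
- The proof of Corollary 3.4 is the local optimality argument of [24, 25].

## C Pool setup

Write $\kappa_Z(z,x)=P(x\mid z)/(P(x\mid z)+S_Z(x))$. This equals $\kappa_Z^{w^\star}(z,x)$ at every possible successor. Define

$$\chi_Z(z)^2=\sum_x\big(S_Z(x)+P(x\mid z)\big)\Big(\sqrt{\kappa^w_Z(z,x)}-\sqrt{\kappa_Z(z,x)}\Big)^2,\qquad\xi_Z(z)=\min\{1,\chi_Z(z)\}.$$

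**Lemma C.1.** *Fix $w,Z,z$ and drop them from the notation, so that $P=P(\cdot\mid z)$. Expectations are over the successors.*

(a) *For bounded $f$, $\mathbb E\sum_i\kappa(x_i)f(x_i)=\sum_xP(1-\kappa)f$. In particular, $\mathbb E\sum_i\kappa(x_i)\le1$ and $\mathbb E\sum_i\kappa(x_i)^2\le\sum_xP\kappa$.*

(b) *$\sum_xP|\kappa^w-\kappa|\le3\xi$, and $\sum_xP\kappa^w\le2\sum_xP\kappa+2\xi^2$.*

(c) *$\mathbb E\sum_i|\omega_i-\kappa(x_i)|\le(\ell+1)\xi+3e^{-\ell}$.*

*Proof.* Part (a) is the identity $S\kappa=P(1-\kappa)$. If $\chi>1$, then (b) is trivial and (c) follows from $\sum_i\omega_i\le\ell$. So let $\chi\le1$.

Since $(S+P)\kappa=P$ has total mass one, Cauchy–Schwarz gives

$$\sum_x(S+P)|\kappa^w-\kappa|\le\chi(2+\chi)\le3\chi.$$

Together with $\kappa^w\le2\kappa+2(\sqrt{\kappa^w}-\sqrt\kappa)^2$, this proves (b).

Clipping changes the weights by $(\sum_i\kappa^w(x_i)-\ell)_+$ in $\ell_1$. Hence

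$$\sum_i|\omega_i-\kappa(x_i)|\le2\sum_i|\kappa^w(x_i)-\kappa(x_i)|+\Big(\sum_i\kappa(x_i)-\ell\Big)_+.$$

The first term has mean at most $6\chi\le(\ell+1)\chi$. The variables $\kappa(x_i)\in[0,1]$ are independent with total mean at most one, so $\mathbb E\exp(\sum_i\kappa(x_i))\le e^{e-1}$. Since $t_+\le e^{t-1}$, the second term has mean at most $3e^{-\ell}$. ∎

Let $\mathbf p_x=(\sqrt{P(x\mid z_i)})_i$ and $\mathbf v_x=(\sqrt{w(x\mid z_i)})_i$. Define

$$D(w,Z)=\sum_x\min_{t\ge0}\|\mathbf p_x-t\mathbf v_x\|^2,\qquad\Delta_\Lambda(w)=\mathbb E\min\{1,D(w,Z)\},$$

where the expectation is over the anchors of a $\Lambda$-pool. Let $\cos_x\in[0,1]$ be the cosine between $\mathbf p_x$ and $\mathbf v_x$, taken to be zero if either vanishes. Then $D=\sum_xS_Z(x)(1-\cos_x^2)$, and

$$\sum_i\chi_{Z\setminus i}(z_i)^2=\sum_{i,x}\Big(\sqrt{S_Z(x)q_w(i\mid x)}-\sqrt{P(x\mid z_i)}\Big)^2\le2\sum_xS_Z(x)(1-\cos_x)\le2D.\tag{3}$$

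The next lemma transfers accuracy from anchors to new queries. It allows for the possibility that one anchor with very large weights spoils a whole pool.

**Lemma C.2.** *Fix $w$ and $\Lambda$, and let $\Delta=\Delta_\Lambda(w)$. There is a function $\psi\ge0$ with $\sum_z\Lambda(z)\psi(z)\le6\Delta$ such that, for every $z$,*

$$\mathbb E\,\xi_Z(z)^2\le\psi(z)+\Delta,\qquad\mathbb E\,\xi_Z(z)\le\sqrt{\psi(z)}+\Delta.$$

*Proof.* Set $\psi(z)=\mathbb E[\xi_Z(z)^2\mathbb 1\{D(w,Z)\le1\}]$. Both displayed bounds follow from $\Pr(D>1)\le\Delta$. By Lemma G.1,

$$\sum_z\Lambda(z)\psi(z)=\mathbb E\sum_i\xi_{Z\setminus i}(z_i)^2\,\mathbb 1\{D(w,Z\setminus i)\le1\}.\tag{4}$$

We claim that any three distinct indices satisfy $D(w,Z)\le\sum_{r=1}^3D(w,Z\setminus i_r)$. Fix $x$. If $\mathbf v_x=0$, the contribution of $x$ is $\|\mathbf p_x\|^2$ and the inequality is clear. Otherwise Lagrange's identity shows that the contribution is

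$$\sum_{i<j}(p_iv_j-p_jv_i)^2\big/\|\mathbf v_x\|^2.$$

Every pair $\{i,j\}$ survives at least one of the three deletions, and a deletion can only decrease the denominator. If the denominator becomes zero, the surviving pairs contribute zero. This proves the claim.

So if $D(w,Z)>3$, at most two indicators in (4) are nonzero, and the sum is at most 2. Otherwise (3) bounds the sum by $2D(w,Z)$. In both cases it is at most $6\min\{1,D(w,Z)\}$. ∎

**Lemma C.3.**

(a) *In Algorithm 1, $\sum_k\mathbb E\,\Delta_{\Lambda_k}(w_k)\le3\log|\overline{\mathcal W}|/J$.*

(b) *A likelihood maximizer $\hat w$ over $R$ independent $\Lambda$-pools has $\mathbb E\,\Delta_\Lambda(\hat w)\le3\log|\overline{\mathcal W}|/R$.*

(c) *For fixed anchors $Z$, a maximizer $\hat w$ of $\mathrm{Lik}$ has $\mathbb E\,D(\hat w,Z)\le2\log|\overline{\mathcal W}|$.*

*Proof.* Let $\rho(w)=\sqrt{\mathrm{Lik}(w)/\mathrm{Lik}(w^\star)}$. Independence of the successors and $t\le e^{t-1}$ give

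$$\mathbb E[\rho(w)\mid Z]=\prod_i\sum_x\sqrt{P(x\mid z_i)S_Z(x)q_w(i\mid x)}\le e^{-\sum_xS_Z(x)(1-\cos_x)}\le e^{-D(w,Z)/2}.$$

Consequently $\mathbb E\rho(w)\le1-\Delta_\Lambda(w)/3$.

For (c), $\rho(\hat w)\ge1$ implies $\mathbb E\,e^{D(\hat w,Z)/2}\le\sum_we^{D(w,Z)/2}\mathbb E\rho(w)\le|\overline{\mathcal W}|$. Apply Jensen's inequality. Part (b) is the same argument with $R\Delta_\Lambda/3$ in place of $D/2$.

For (a), number all the pools of line 2 in order. Let $\bar\rho_j$ be the average of $\rho_j(w)$ under the distribution proportional to $\prod_{j'<j}\rho_{j'}(w)$. Telescoping gives $\prod_j\bar\rho_j\ge1/|\overline{\mathcal W}|$, so $\sum_j(1-\bar\rho_j)\le\log|\overline{\mathcal W}|$. The $J$ terms from iteration $k$ have total mean at least $J\,\mathbb E\Delta_{\Lambda_k}(w_k)/3$. ∎

For given $w$ and $\Lambda$, set $\zeta(x)=(\ell+1)\max_a\mathbb E\,\xi_Z(x,a)+3e^{-\ell}$.

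**Lemma C.4.** *If $\Lambda\ge\Lambda_k$, then every policy $\pi$ satisfies*

$$\mathbb E^\pi\sum_t\gamma^ts_{k,t}\zeta(x_t)\le\frac{p^\pi_k}{16}+O\big(\ell^2AH\Delta_\Lambda(w)+H\theta\big).$$

*Proof.* Equation (2) gives $\Lambda_k\mathsf T\le2\Lambda_k$. By Markov's inequality, for every action $a$,

$$M_k(x)\le2\sum_z\Lambda_k(z)P(x\mid z)\le4A\Lambda_k(x,a).$$

Let $\Psi(x)=\sum_a\psi(x,a)$. Lemma C.2 gives $\sum_xM_k\Psi\le24A\Delta$ and $\mathbb E_{d_0}\Psi\le6A\Delta/m$.

The quantity $P(1-b_k)$ equals $M_kb_k$ and is at most $P$. It is therefore at most $\sqrt{Pb_kM_k}$. By Cauchy–Schwarz, every $z$ satisfies

$$\sum_xP(x\mid z)(1-b_k(z,x))\sqrt{\Psi(x)}\le\sqrt{24A\Delta\,\bar b_k(z)}.$$

Cauchy–Schwarz also gives $\mathbb E^\pi\sum_t\gamma^ts_{k,t}\sqrt{\bar b_k(z_t)}\le\sqrt{Hp_k^\pi}$. The left side of the lemma is thus at most

$$(\ell+1)\Big(\sqrt{6A\Delta/m}+\sqrt{24AH\Delta\,p^\pi_k}+H\Delta\Big)+3He^{-\ell}.$$

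Apply the AM–GM inequality, using $1/m=O(\theta)$ and $e^{-\ell}\le\theta$. ∎

## D Proof from Section 3.1

*Proof of Theorem 3.2.* Let $\mathbb E_k$ condition on everything before line 3 of iteration $k$, and let $Z$ be the anchors drawn in that line. Let $\Delta_k,\psi_k,\zeta_k$ correspond to $(w_k,\Lambda_k)$. Given $Z$, let $G\in[0,1]$ solve

$$G(z)=1-\sum_{x'}P(x'\mid z)\big(1-\kappa_Z^{w_k}(z,x')\big)\big(1-\gamma_0G(x')\big),\qquad G(x)=\sum_a\pi_k(a\mid x)G(x,a).$$

The pairs $(x_i,Y_i)$ are independent given $Z$, and $\mathbb E_k[Y_i\mid Z,x_i]=1-\gamma_0G(x_i)$. Define

$$F_k(x)=(1+2\eta)\,\mathbb E_kG(x),\qquad\phi_k(x)=\frac1\eta\log\sum_a\pi_k(a\mid x)e^{\eta\widehat G_k(x,a)}.$$

We use two lemmas, proved in Appendix D.1.

**Lemma D.1.** *For every $z=(x,a)$,*

$$\tfrac12\bar b_k(z)\le F_k(x)-\gamma\sum_{x'}P(x'\mid z)(1-b_k(z,x'))F_k(x')+4\zeta_k(x)+\mathbb E_k\big[\widehat G_k(z)-\phi_k(x)\big].$$

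**Lemma D.2.** $\sum_k\mathbb E_{d_0}F_k\le12HK\theta+6H(6K/m+1)\sum_k\Delta_k$.

Draw a trajectory of $\pi$ independently of the algorithm. Apply Lemma D.1 at $z_t$, multiply by $\gamma^ts_{k,t}$, take expectations and sum over $t$. The terms in $F_k$ telescope. Lemma C.4 then gives

$$\tfrac14p_k^\pi\le\mathbb E_{d_0}F_k+O(\ell^2AH\Delta_k+H\theta)+\mathbb E^\pi\sum_t\gamma^ts_{k,t}\,\mathbb E_k\big[\widehat G_k(z_t)-\phi_k(x_t)\big].\tag{5}$$

The update rule implies

$$\log\pi_{k+1}(a\mid x)\ge\log\pi_k(a\mid x)+\log(1-1/K)+\eta\big(\widehat G_k(x,a)-\phi_k(x)\big).$$

Every action probability is at least $1/(KA)$. Hence, for every $j$ and $(x,a)$,

$$\sum_{k=j}^K\big(\widehat G_k(x,a)-\phi_k(x)\big)\le\frac{\log(KA)+2}{\eta}.\tag{6}$$

The measures $\Lambda_k$ increase with $k$, so the medians $M_k$ and the weights $s_{k,t}\in[0,1]$ are nondecreasing in $k$. Summation by parts shows that the right side of (6) also bounds $\sum_ks_{k,t}(\widehat G_k(z_t)-\phi_k(x_t))$. For a fixed trajectory, $s_{k,t}$ is determined before line 3 of iteration $k$, so it can be moved inside $\mathbb E_k$.

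Summing (5) over $k$ and applying Lemma D.2 yields

$$\sum_k\mathbb E\,p_k^\pi=O\Big(HK\theta+\big(HK/m+\ell^2AH\big)\sum_k\mathbb E\Delta_k+H^2\log(KA)\Big).$$

Lemma C.3(a) gives $\sum_k\mathbb E\Delta_k\le3\min\{1,H/A\}$. By the choice of $m$ and $K$, the right side is $O(HK\theta)$.

Finally, $p_k^\pi=1-(1-\gamma)\mathbb E^\pi\sum_t\gamma^ts_{k,t+1}$ is nonincreasing in $k$. So $\mathbb E\,p_K^\pi=O(H\theta)$. The expected number of episodes is at most $4mK(J+1)$. ∎

The proof uses line 2 only through Lemma C.3(a). By Lemma C.3(b), we may instead let $w_k$ maximize the likelihood over $KJ$ fresh $\Lambda_k$-pools. This multiplies the episode count by at most $K=\widetilde O(H^3/\varepsilon)$.

### D.1 Support proofs for the policy cover

*Proof of Lemma D.1.* Let $\widetilde G(z)=1-\sum_i\kappa_Z(z,x_i)Y_i$. Lemma C.1(c) gives $\mathbb E_k|\widehat G_k(z)-\widetilde G(z)|\le\zeta_k(x)$. By Lemma C.1(a), the mean of $\widetilde G(z)$ given $Z$ is

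$$G^\star(z)=\sum_{x'}P(x'\mid z)\Big[\gamma_0G(x')+\kappa_Z(z,x')\big(1-\gamma_0G(x')\big)\Big]\in[0,1].$$

Its conditional variance is at most $\sum_{x'}P\kappa_Z\le G^\star(z)$. So its conditional second moment is at most $2G^\star(z)$. Lemma C.1(b) gives $\mathbb E_k|G^\star(z)-G(z)|\le\zeta_k(x)/2$.

Both $\widehat G_k$ and $\widetilde G$ are at most one. We use $\log t\le t-1$, the bound $e^t\le1+t+t^2$ for $t\le1$, and $e^\eta\le2$. These give

$$\mathbb E_k\phi_k(x)\le(1+2\eta)\sum_a\pi_k(a\mid x)\,\mathbb E_kG^\star(x,a)+2\zeta_k(x)\le F_k(x)+3\zeta_k(x).$$

For the lower bound, note that $\kappa_Z(z,x')\ge b_k(z,x')$ whenever $S_Z(x')\le M_k(x')$. This event has probability at least $1/2$. Since $1-\gamma_0G\in[0,1]$ and $\gamma_0\mathbb E_kG=\gamma F_k$,

$$\mathbb E_k\big[\kappa_Z(z,x')(1-\gamma_0G(x'))\big]\ge b_k(z,x')\big(\tfrac12-\gamma F_k(x')\big).$$

Therefore

$$\mathbb E_k\widehat G_k(z)\ge\tfrac12\bar b_k(z)+\gamma\sum_{x'}P(x'\mid z)(1-b_k(z,x'))F_k(x')-\zeta_k(x).$$

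Subtracting the bound on $\mathbb E_k\phi_k(x)$ proves the lemma. ∎

*Proof of Lemma D.2.* Let $\bar\kappa_k(z)=\mathbb E_k\sum_xP(x\mid z)\kappa_Z(z,x)$. Unroll the inequality $G(z)\le\sum_xP(x\mid z)[\kappa^{w_k}_Z(z,x)+\gamma_0G(x)]$. Since $(1+2\eta)/(1-\gamma_0)\le3H$, Lemmas C.1(b) and C.2 give

$$\mathbb E_{d_0}F_k\le6H\,\mathbb E_{z\sim d_k}\big[\bar\kappa_k(z)+\psi_k(z)+\Delta_k\big].$$

Because $\Lambda_k\ge(m/K)d_k$, we have $\mathbb E_{d_k}\psi_k\le6K\Delta_k/m$.

It remains to bound the terms $\bar\kappa_k$. Fix $\pi_1,\dots,\pi_K$, and take independent Poisson processes of intensities $(m/K)d_1,\dots,(m/K)d_K$. List their points in that order as $z_1,\dots,z_T$, so that $\mathbb ET=m$. The anchors of a $\Lambda_k$-pool can be coupled to contain the first $k$ processes, and adding anchors decreases $\kappa_Z$. Lemma G.1 therefore gives

$$\frac mK\sum_k\mathbb E_{d_k}\bar\kappa_k\le\mathbb E\sum_x\sum_{i\le T}\frac{P(x\mid z_i)^2}{\sum_{j\le i}P(x\mid z_j)}.$$

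For $a\in[0,1]$ and $s\ge0$,

$$\frac{a^2}{s+a}\le\frac a{s+1}\le2\log\frac{1+s+a}{1+s}.$$

Apply this with $a=P(x\mid z_i)/\overline P(x)$ and telescope. The inner sum is at most $2\overline P(x)\log(1+T)$. Hence $\sum_k\mathbb E_{d_k}\bar\kappa_k\le2KC\log(1+m)/m\le2K\theta$. ∎

## E Proof from Section 3.2

*Proof of Theorem 3.3.* Fix $\pi\in\Pi^+$. Write $s_t=s_{K,t}$ and $s_{-1}=1$. Let $\zeta$ correspond to $(\hat w,\Lambda)$.

Let $Q_t(z)\in[0,1]$ be $1-\gamma$ times the expected discounted return from playing $z$ at time $t$ and following $\hat\pi$ through time $H_0-1$. Let $U_t(z)$ be the mean of $Q_t(z_t)$ under $\hat\pi$ given $z_{t-1}=z$, with $U_{H_0}=0$. Then $Q_t=(1-\gamma)r+\gamma U_{t+1}$. Define

$$\mathrm{gap}_t(z)=\Big(\sup_{\pi'\in\Pi}\sum_xP(x\mid z)\langle Q_t(x,\cdot),\pi'(x)\rangle-U_t(z)\Big)_+ .$$

Set $v(z)=\bar b_K(z)+2^{-\ell}+\zeta(x)$ for $z=(x,a)$, and $v(\bot)=1/m$. We use two lemmas, proved in Appendix E.1.

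**Lemma E.1.** *For every fixed $z$, conditionally on everything before $\mathcal D_t$ is drawn, $\mathbb E\,\mathrm{gap}_t(z)=O(v(z)+\theta)$.*

**Lemma E.2.** $\mathbb E|V^{\bar\pi}-V^{\hat\pi}|=O(H^2\theta)$.

Along a trajectory of $\pi$, define

$$W_t=(1-\gamma)\sum_{t\le t'<H_0}\gamma^{t'-t}r(z_{t'}),\qquad X_t=\mathbb E^\pi\big[s_{t-1}(W_t-U_t(z_{t-1}))\big].$$

We have

$$W_t-U_t(z_{t-1})=\big[Q_t(z_t)-U_t(z_{t-1})\big]+\gamma\big[W_{t+1}-U_{t+1}(z_t)\big].$$

Since $\pi\in\Pi^+$, the first bracket has mean at most $\mathrm{gap}_t(z_{t-1})$ given $z_0,\dots,z_{t-1}$. The second bracket is at most one. Hence

$$X_t\le\mathbb E^\pi[s_{t-1}\mathrm{gap}_t(z_{t-1})]+\gamma\,\mathbb E^\pi[s_{t-1}-s_t]+\gamma X_{t+1}.$$

Unrolling from $X_{H_0}=0$ gives

$$X_0\le p_K^\pi+\sum_{t<H_0}\gamma^t\,\mathbb E^\pi[s_{t-1}\mathrm{gap}_t(z_{t-1})].$$

The right side is nonnegative. By Lemmas E.1 and C.4, its mean is

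$$O\big(\mathbb E\,p_K^\pi+\ell^2AH\,\mathbb E\Delta_\Lambda(\hat w)+H\theta\big).$$

This is $O(H\theta)$ by Theorem 3.2 and Lemma C.3(b).

Truncation at $H_0$ changes a value by at most $H\theta$, so $V^\pi-V^{\hat\pi}\le HX_0+H\theta$. With Lemma E.2 and a small enough $c_0$,

$$\mathbb E(V^\pi-V^{\bar\pi})_+=O(H^2\theta)\le\varepsilon/16.$$

Lines 1, 2 and 4 of Algorithm 3 use $\widetilde O(C(A+H)\log|\overline{\mathcal W}|/\theta^2)$ episodes in expectation. Line 3 uses at most $4\ell m\lambda H_0=\widetilde O(CH\lambda/\theta)$. Substituting the two values of $\lambda$ gives the stated counts. The version with maximization alone was described after the proof of Theorem 3.2.

To obtain high probability, choose $\pi$ within $\varepsilon/4$ of the supremum. Abort any run that exceeds four times the bound on its expected episode count. By Markov's inequality, each run finishes with $V^\pi-V^{\bar\pi}\le\varepsilon/4$ with probability at least $1/2$.

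Among $\lceil\log_2(2/\delta)\rceil$ runs, one succeeds with probability at least $1-\delta/2$. By Hoeffding's inequality, $\widetilde O(H^2/\varepsilon^2)$ further episodes estimate all their values within $\varepsilon/4$ with probability at least $1-\delta/2$. Selecting the best estimate completes the proof. ∎

*Proof of Corollary 3.4.* Fix $\tau\in(0,1)$. Choose a finite mixture $\pi$ of members of $\Pi$ whose value from $\mu$ is within $\tau^2$ of the supremum over such mixtures. Then $\pi$ is a policy tree and belongs to $\Pi^+$.

For $\pi'\in\Pi$, let $\pi_\tau=(1-\tau)\pi+\tau\pi'$ and $f(x)=\langle Q^\pi(x,\cdot),\pi'(x)\rangle-V^\pi(x)$, so that $|f|\le H$. Coupling the two policies shows that $d_\mu^{\pi_\tau}$ and $d^\pi_\mu$ are within $\tau H$ in total variation. Lemma G.5 gives

$$\tau^2\ge\tau H\big(\mathbb E_{d_\mu^\pi}f-2H^2\tau\big).$$

Thus $\mathbb E_{d^\pi_\mu}f\le3H^2\tau$ for every $\pi'\in\Pi$. The function $\mathrm{adv}(x)=\max_aQ^\pi(x,a)-V^\pi(x)\in[0,H]$ therefore has mean at most $\mathcal E_\mu+3H^2\tau$ under $d^\pi_\mu$. Since $d_\mu^\pi\ge\mu/H$, Lemma G.5 gives

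$$V^*-V^\pi\le H\,\mathbb E_{d^*}\mathrm{adv}\le H^2B(\mathcal E_\mu+3H^2\tau)+H^2d^*\{d^*>B\mu\}.$$

Apply Theorem 3.3 and let $\tau\to0$. ∎

### E.1 Support proofs for boosting

*Proof of Lemma E.1.* Write $Q(x)=Q_t(x,\cdot)$, so that $\mathbb E[c_i\mid x_i]=Q(x_i)$. Fix $\pi'\in\Pi$ within $\theta$ of the supremum in $\mathrm{gap}_t(z)$. This choice does not depend on $\mathcal D_t$.

*Weights.* Index the successors of all $\lambda$ pools by $i$. In this proof, write $\omega_i=\omega_i(z)/\lambda$ and $\kappa_i=\kappa_Z(z,x_i)/\lambda$, where $Z$ belongs to the pool containing $i$. Let $\widetilde P(x)$ be the average over the pools of $P(x\mid z)(1-\kappa_Z(z,x))$.

A $\Lambda$-pool is a union of $\ell$ independent $\Lambda_K$-pools. So $\Pr(S_Z(x)<M_K(x))\le2^{-\ell}$, and $\mathbb E\kappa_Z(z,x)\le b_K(z,x)+2^{-\ell}$. With $v=v(z)$, Lemma C.1 gives

$$\mathbb E\sum_i|\omega_i-\kappa_i|\le v,\qquad\mathbb E\|\widetilde P-P(\cdot\mid z)\|_1\le v,\qquad\mathbb E\sum_i\kappa_i^2\le\frac v\lambda,\qquad\mathbb E\sum_i\omega_i^2\le\frac{3v}\lambda.\tag{7}$$

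The last bound uses $\omega_i,\kappa_i\le1/\lambda$. At time zero, (7) holds with $\kappa_i=\omega_i$ and $\widetilde P=d_0$.

*Optimization.* In the finite-range case, let $\mathsf E f=\sum_i\omega_if(x_i,c_i)$. Otherwise, let $\mathsf Ef$ be the mean of this sum over an independent copy of $\mathcal D_t$. In both cases $\mathsf E$ has total mass at most $\ell$.

Given the earlier rounds, and also given $\mathcal D_t$ in the finite-range case, the examples of a round are independent. They are drawn from $\mathsf E/\ell$, padded with zero gains. Definition 2.1 gives

$$\mathsf E\langle c+\beta^j,y^j\rangle\ge\mathsf E\langle c+\beta^j,\pi'\rangle-e_j\ge\mathsf E\langle c,\pi'\rangle-e_j.$$

Here $e_j\ge0$ has mean at most $2\ell(A+1)\varepsilon_{\mathsf w}/\alpha=2\theta$, counting the weak learner's failures.

We have $\|y^j(x)\|_2\le1/\alpha$. Let $y_-$ denote the negative part of a vector $y$. Lemma G.4 gives, at each state,

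$$\frac1N\sum_j\langle\beta^j,y^j\rangle\le-\|\hat y_-\|_1+\frac1\alpha\sqrt{\frac AN}.$$

Combining the last two displays, for some $e\ge0$ of mean at most $3\theta$,

$$\mathsf E\big[\langle c,\hat y\rangle-\|\hat y_-\|_1\big]\ge\mathsf E\langle c,\pi'\rangle-e.\tag{8}$$

If the coordinates of $y$ sum to one, then $\Gamma[y]=(y-t\mathbf 1)_+$ for some $t\ge0$. Thus $y_+-\Gamma[y]$ is nonnegative and has sum $\|y_-\|_1$. It follows that

$$\langle Q,y\rangle-\|y_-\|_1\le\langle Q,\Gamma[y]\rangle\qquad\text{for all }Q\in[0,1]^A.\tag{9}$$

*Arbitrary weak learner.* Under $\mathsf E$ we may replace $c$ by $Q(x)$ exactly. By (7), the state marginal of $\mathsf E$ is within $2v$ of $P(\cdot\mid z)$ in $\ell_1$. So (8) and (9) prove the lemma.

*Finite range.* Let $L=\log|\mathcal W|$, and let $\mathcal Y$ be the convex hull of $\{u+(h-u)/\alpha:h\in\mathcal W\}$. We pass from (8) to the population in four steps.

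1. Replace $c_i$ by $Q(x_i)$. Both sides of (8) depend on $c_i$ through terms linear in the policy, so the cost is at most
$$\frac3\alpha\max_{h\in\mathcal W\cup\{u,\pi'\}}\Big|\sum_i\omega_i\langle c_i-Q(x_i),h(x_i)\rangle\Big|.$$
Given all anchors and successors, the summands are independent and centered. They are bounded by $A/\lambda$ and have variances at most $A\omega_i^2$. By Lemma G.3 and (7), the mean cost is $O\big(\alpha^{-1}\sqrt{ALv/\lambda}+AL/(\alpha\lambda)\big)$.

2. Apply (9). The two functions now being compared, $f_{\hat y}=\langle Q,\Gamma[\hat y]\rangle$ and $\langle Q,\pi'\rangle$, take values in $[0,1]$. Replacing $\omega_i$ by $\kappa_i$ costs at most $v$ in mean.

3. Let $\mathrm{dev}(f)=\sum_i\kappa_if(x_i)-\sum_x\widetilde P(x)f(x)$. Given the anchors, this is a centered sum of independent terms. So $\mathbb E|\mathrm{dev}(f)|\le\sqrt{v/\lambda}$ for each fixed $f$ with values in $[0,1]$. This handles $\langle Q,\pi'\rangle$.

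   The map $y\mapsto\langle Q(x),\Gamma[y]\rangle$ is $\sqrt A$-Lipschitz. Lemmas G.2 and G.3 give
$$\mathbb E\sup_{y\in\mathcal Y}\mathrm{dev}(f_y)\le2\sqrt{2A}\;\mathbb E\sup_{y\in\mathcal Y}\sum_{i,a}\epsilon_{ia}\kappa_iy_a(x_i)\le\frac4\alpha\sqrt{\frac{ALv}\lambda}.$$
For any fixed $y_0\in\mathcal Y$, the positive part of the supremum exceeds the supremum by at most $|\mathrm{dev}(f_{y_0})|$. Its mean is therefore of the same order.

4. Replacing $\widetilde P$ by $P(\cdot\mid z)$ costs at most $v$ in mean.

Altogether,

$$\mathbb E\,\mathrm{gap}_t(z)=O\Big(\theta+v+\frac1\alpha\sqrt{\frac{ALv}\lambda}+\frac{AL}{\alpha\lambda}\Big).$$

Since $AL/(\alpha^2\lambda)\le\theta$, this is $O(v+\theta)$. ∎

*Proof of Lemma E.2.* Condition on $\hat\pi$ and fix $1\le t<H_0$. Let $\nu_t$ be the law of $z_t$ under $\hat\pi$. For the anchors $Z=(z_i)$ of line 5, define

$$\hat\nu_t(x,a)=\frac1n\sum_iP(x\mid z_i)\sigma_{t,i}(a\mid x).$$

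The summands are independent, with mean $\nu_t(x,a)$ and second moment at most $\overline P(x)\nu_t(x,a)$. By Cauchy–Schwarz, $\mathbb E\|\hat\nu_t-\nu_t\|_1\le\sqrt{CA/n}$.

The state marginal of $\hat\nu_t$ is $S_Z/n$. Its conditional law of actions is $\sum_iq_{w^\star}(i\mid x)\sigma_{t,i}(x)$. By (3) and Cauchy–Schwarz,

$$\frac1n\sum_xS_Z(x)\|q_{\hat w_t}(\cdot\mid x)-q_{w^\star}(\cdot\mid x)\|_1\le2\sqrt{2D(\hat w_t,Z)/n}.$$

Playing $u$ where all mixture weights vanish at most doubles this error. Writing $\nu_t(x)$ for the state marginal, we obtain

$$e_t:=\sum_{x,a}\big|\nu_t(x)\bar\pi_t(a\mid x)-\nu_t(x,a)\big|\le2\|\hat\nu_t-\nu_t\|_1+4\sqrt{2D(\hat w_t,Z)/n}.$$

Lemma C.3(c) and the choice of $n$ give $\mathbb Ee_t=O(\theta)$. The same variance calculation gives $\mathbb Ee_0\le\sqrt{A/n}\le\theta$.

Markov kernels contract $\ell_1$ distance. By induction, the laws of $z_t$ under $\bar\pi$ and $\hat\pi$ are within $\sum_{t'\le t}e_{t'}$. Summing with weights $\gamma^t$ and adding the truncation error $H\theta$ proves the lemma. ∎

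## F Proof from Section 3.3

*Proof of Theorem 3.5.*

**Construction.** Take a binary tree of depth $D$, in which action 1 goes left and every other action goes right. Attach $\min\{A,\lfloor H\rfloor\}$ *groups* to each leaf, and let $G$ be the total number of groups. Each action at a leaf names one of its groups, and each group is named by some action. With probability $1/H$ the action leads to a uniform state of that group. Otherwise the agent stays at the leaf.

The states of a group are labeled by $y\in[A]^{N_0}$. From such a state the agent moves to an absorbing good state or an absorbing bad state. The reward is $1$ at the good state, $0$ at the bad state and $1/2$ elsewhere. Let $d_0$ put mass $1/2$ on the root and spread the rest uniformly over all states.

Let $\rho=192\varepsilon/H\le1/2$ and $\varphi_j(y,a)=\mathbb 1\{a=y_j\}-1/A$. An instance is indexed by a group $g$ and a coordinate $j\in[N_0]$. The good state is reached with probability $1/2+\rho\varphi_j(y,a)$ from group $g$, and with probability $1/2$ from every other group. In the *null* MDP this probability is always $1/2$.

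Every instance has $C_{\mathsf{push}}\le2^{D+1}+G/H+2\le C$. Let $\Pi$ contain one optimal policy for each instance. Let $\overline{\mathcal W}$ contain $P/d^\pi$ for each instance and each $\pi\in\Pi$. These ratios are finite because $d_0$ has full support. Both classes have size at most $(GN_0)^2\le N_0^4$.

**What success requires.** From the root, the optimal value exceeds $H/2$ by at least

$$H\rho\,(1-1/A)\,\gamma^{D+1}\frac{\gamma}{1+\gamma}\ge\frac{H\rho}{48}=4\varepsilon.$$

Any policy exceeds $H/2$ by at most $H\rho$ times its probability of entering $g$. An $\varepsilon$-optimal policy loses at most $2\varepsilon$ from the root. It must therefore enter $g$ from the root with probability at least $1/96$. Entry probabilities do not depend on the instance, and a policy meets this condition for at most 96 groups.

**One group is hard to test.** Let $n_0=\lfloor A\log N_0/(64\rho^2)\rfloor$. Fix $g$, and stop the interaction on arrival number $n_0+1$ in $g$. We claim that every event $E$ of the stopped interaction satisfies

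$$\frac1{N_0}\sum_j\Pr\nolimits_{g,j}(E)\le\Pr\nolimits_0(E)+0.04.\tag{10}$$

We may assume that the learner acts at each of its first $n_0$ arrivals. Each arrival multiplies the likelihood ratio of instance $(g,j)$ to the null by $1\pm2\rho\varphi_j(y,a)$. Under the null, the sign is uniform.

Let $X_{j,t}$ be this martingale after $t$ arrivals, frozen once it exceeds $N_0^{1/4}$ or the interaction ends. Then $X_{j,t}\le2N_0^{1/4}$. Put $\Phi_t=\sum_jX_{j,t}^2$.

At each arrival the coordinates of $y$ are fresh, independent and uniform. For coefficients $c_j$ fixed beforehand,

$$\mathbb E\max_a\Big(\sum_jc_j\varphi_j(y,a)\Big)^2\le\sum_a\sum_jc_j^2\,\mathbb E\varphi_j(y,a)^2\le\sum_jc_j^2.\tag{11}$$

Use $\varphi_j^2\le\varphi_j+2/A$ and apply (11) with $c_j=X_{j,t}^2$. Under the null,

$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+4\rho^2\big(2\,\mathbb E\Phi_t/A+4N_0\big).$$

So $\mathbb E\Phi_t+2AN_0$ grows by a factor of at most $1+8\rho^2/A$ per arrival. This gives $\mathbb E\Phi_t\le3AN_0^{9/8}$ for $t\le n_0$.

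The probability that $X_j$ crosses its threshold under instance $(g,j)$ is at most $N_0^{-1/4}\,\mathbb EX_{j,n_0}^2$. Its average over $j$ is at most $3AN_0^{-1/8}\le0.03$.

The martingale $\bar X_t=\frac1{N_0}\sum_jX_{j,t}$ has mean one. Applying (11) to its increments gives

$$\mathrm{Var}(\bar X_{n_0})\le\frac{4\rho^2}{N_0^2}\sum_{t<n_0}\mathbb E\Phi_t\le A^2N_0^{-7/8}\log N_0\le10^{-4}.$$

The left side of (10) is therefore at most $0.03+\mathbb E[\bar X_{n_0}\mathbb 1_E]\le\Pr_0(E)+0.04$, as claimed.

**Conclusion.** Let $T$ be the episode budget. Let $E_g$ be the event that the learner arrives in $g$ more than $n_0$ times, or outputs a policy that enters $g$ from the root with probability at least $1/96$. This event is determined by the stopped interaction.

Success implies $\Pr_{g,j}(E_g)\ge2/3$ for all $g,j$. Each episode visits at most one group state, so $\sum_g\Pr_0(E_g)\le T/(n_0+1)+96$. Averaging (10) over $g$ gives

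$$\frac23\le0.04+\frac{96}G+\frac T{G(n_0+1)}.$$

Since $G\ge2^{12}$, we get $T\ge G(n_0+1)/2\ge GA\log N_0/(128\rho^2)$. This is the stated bound. ∎

## G Supporting lemmas

**Lemma G.1 (Mecke equation [26]).** *For a Poisson process $Z$ of finite intensity $\Lambda$ and any $f\ge0$,*

$$\mathbb E\sum_if(z_i,Z\setminus i)=\sum_z\Lambda(z)\,\mathbb Ef(z,Z).$$

**Lemma G.2 (Symmetrization [28] and vector contraction [27]).** *Let $\epsilon_i$ and $\epsilon_{ia}$ be independent uniform signs, and let $y$ range over a separable index set. For independent bounded random functions $f_i$, continuous in $y$,*

$$\mathbb E\sup_y\sum_i\big(f_i(y)-\mathbb Ef_i(y)\big)\le2\,\mathbb E\sup_y\sum_i\epsilon_if_i(y).$$

*If fixed functions $f_i$ and vector-valued functions $\mathbf g_i$ satisfy $|f_i(y)-f_i(y')|\le\|\mathbf g_i(y)-\mathbf g_i(y')\|_2$, then*

$$\mathbb E\sup_y\sum_i\epsilon_if_i(y)\le\sqrt2\,\mathbb E\sup_y\sum_{i,a}\epsilon_{ia}\,\mathbf g_i(y)_a.$$

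**Lemma G.3 (Maximal inequalities [28]).** *Suppose each of $X_1,\dots,X_k$ is a sum of independent centered terms, bounded by $B$ in absolute value, with total variance at most $V$. Then*

$$\mathbb E\max_j|X_j|\le\sqrt{2V\log(2k)}+B\log(2k).$$

*For $k$ fixed vectors $\mathbf a_j$ of norm at most $R$ and a vector $\epsilon$ of independent uniform signs, $\mathbb E\max_j\langle\epsilon,\mathbf a_j\rangle\le R\sqrt{2\log k}$.*

**Lemma G.4 (Online gradient descent [29]).** *Consider $N$ linear losses with gradient norms at most $B$, on a closed convex set of diameter $R$. Projected gradient descent with step $R/(B\sqrt N)$ has regret at most $RB\sqrt N$.*

**Lemma G.5 (Performance difference [24]).** *For stationary policies $\pi,\pi'$ and any start distribution $\mu$,*

$$\mathbb E_{x\sim\mu}\big[V^{\pi'}(x)-V^\pi(x)\big]=H\,\mathbb E_{x\sim d_\mu^{\pi'}}\big[\langle Q^\pi(x,\cdot),\pi'(x)\rangle-V^\pi(x)\big].$$
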